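# A Parallel Splitting Method for Separable Convex Programming with a Geometric Rate Governed by the Block Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a sum of $m$ convex functions of separate blocks of variables, of dimensions $n_1,\dots,n_m$, under linking linear constraints. Tao's parallel splitting method has the ergodic rate $O(1/t)$ for this problem. We present a deterministic parallel method in which each block has its own varying penalty matrix. On a prescribed ball of squared radius $d$, its primal-dual gap after $t$ iterations is at most $Cn^2d\exp(-ct/(\nu\log^2 2n))$, where $n=\sum_i n_i$, $\nu=(\sum_i n_i^2)^{1/2}$, and $c,C$ are absolute constants. No smoothness, strong convexity or error bound is assumed. If a saddle point exists and there are at most $n$ constraints, a restarted version needs no radius, converges to a saddle point, and has a geometrically decaying KKT residual. For two blocks the exponent is optimal among deterministic methods, up to logarithmic factors. The bounds count parallel rounds of subproblems. The coordination step involves integrals, and no bound on its running time is claimed.

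**Key words:** *convex programming, separable structure, splitting methods, parallel computation, geometric convergence*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

We study the problem

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $m\ge2$, each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, each $\mathcal X_i$ is closed and convex, and $A_i\in\mathbb R^{l\times n_i}$. We assume that (1.1) is feasible.

A parallel splitting method has access to $\theta_i$ and $\mathcal X_i$ through subproblems

$$\operatorname{argmin}\big\{\theta_i(x_i)-g^\top x_i+\tfrac12\|x_i-a\|_E^2\ \big|\ x_i\in\mathcal X_i\big\},\qquad E\succ0.\tag{1.2}$$

In one *round*, every block solves one such subproblem and reports the minimizer and the value of $\theta_i$ there. Algorithm 1a of Tao [15] uses one round per iteration, with $E=r_iA_i^\top HA_i$ for a fixed penalty matrix $H$. Suppose that the $A_i$ have full column rank, $\sum_i1/r_i<1$, and a saddle point exists. Then its iterates converge, and their average has gap at most $d/(2(t+1))$ on a ball of squared radius $d$ [15, Theorems 4.2 and 5.2].

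Later work enlarged the parameter range [1, 8, 17] and obtained nonergodic rates [5, 16]. The order $1/t$ cannot be improved independently of the dimension [14, 20]. Varying penalties have a long history [9], and recent rules give linear or faster convergence under growth or second-order assumptions [21, 22].

Without such assumptions, geometric rates have come from cutting-plane and interior-point methods. Write $n=\sum_in_i$, and suppress logarithms of the dimensions and of the bounds on the data.

- A cutting-plane method for the dual problem needs about $l\log(1/\epsilon)$ rounds of Lagrangian minimization [12, 18].
- The closest result to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [6]. For Lipschitz decomposable problems it uses about $n\log(1/\epsilon)$ subgradient queries, made one after another.
- An interior-point method with universal barriers needs about $\sqrt n\log(1/\epsilon)$ Newton steps [13]. However, the barrier of each block must be estimated at a cost polynomial in $n_i$; see [6, Section 1.2].

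This raises a question: can parallel work on the blocks bring the number of rounds below the total dimension, while keeping a linear dependence on the size of a block?

We show that it can. Put

$$\nu=\sqrt{n_1^2+\dots+n_m^2}.$$

Our method brings the gap on a prescribed ball below $\epsilon<d$ in

$$O\big(\nu\,\log^2(2n)\,\log(nd/\epsilon)\big)$$

rounds of (1.2) (Theorem 5.1). For $m$ blocks of size $p$ and $l$ of order $mp$, the leading factor is $p\sqrt m$, whereas both cutting-plane bounds give $pm$. When a saddle point exists and $l\le n$, we also obtain convergence of the outputs and a geometric bound on their KKT residual (Theorem 5.3).

The improvement concerns the number of rounds. The matrices $E$ vary, so the subproblems may be harder than with a scalar penalty, and coordination is much more expensive than in [15]. The method of [6] uses a weaker oracle and fewer queries in total. The dual cutting-plane bound remains better when $l\ll\nu$.

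Several ingredients are borrowed. Centering each block at the mean of a log-concave measure comes from the entropic barrier [4] and from [6]. Our potential is a functional form of the Wills functional [19]. Volumes of thickened sets have served as potentials in contextual search [11]. The affine minorants are those behind Fitzpatrick's function [7], and the final weights are an accuracy certificate in the sense of [12]. The main new step is to thicken the primal and dual measures of each block in reciprocal metrics and to optimize over these metrics. Two subproblems per block then suffice to control the potential.

Section 2 contains the preliminaries and Section 3 the method. Section 4 estimates the potential and relates it to the gap. Section 5 gives the rates and a lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Variational Characterization

Let $x=(x_1,\dots,x_m)$, $A=(A_1,\dots,A_m)$, $\theta(x)=\sum_i\theta_i(x_i)$ and $\mathcal W=\mathcal X_1\times\dots\times\mathcal X_m\times\mathbb R^l$. For $w=(x,\lambda)$ put $F(w)=(-A^\top\lambda,Ax-b)$. As in [15], the error of $\hat w\in\mathcal W$ against $w\in\mathcal W$ is

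$$\operatorname{gap}(\hat w;w)=\theta(\hat x)-\theta(x)+(\hat w-w)^\top F(w)=\theta(\hat x)-\theta(x)-\lambda^\top(A\hat x-b)+\hat\lambda^\top(Ax-b).$$

Fix a starting point $w^0=(x^0,\lambda^0)$ and positive definite matrices $P_1,\dots,P_m,H$ with

$$\sum_{i=1}^mA_iP_i^{-1}A_i^\top\preceq H^{-1}.\tag{2.1}$$

Set $P=\operatorname{diag}(P_1,\dots,P_m)$ and $G=\operatorname{diag}(P,H^{-1})$. Under the assumptions of [15], the choice $P_i=r_iA_i^\top HA_i$ satisfies (2.1), because $H^{1/2}A_iP_i^{-1}A_i^\top H^{1/2}$ is $1/r_i$ times an orthogonal projector. In that case $G$ is the matrix $G_r$ of [15]. We need no rank assumption beyond (2.1).

Let $f$ be $\theta$ plus the indicator function of $\prod_i\mathcal X_i$. The operator $\mathcal F(w)=F(w)+\partial f(x)\times\{0\}$ is maximal monotone, and its zero set $\mathcal W^*$ is the set of saddle points. The KKT residual is

$$\operatorname{Res}(w)=\inf\{\|e\|_{G^{-1}}:e\in\mathcal F(w)\}.$$

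### 2.2 Some Notations

We write $\chi=\log(2n)$, so $1\le\chi\le2\sqrt n\le2\nu$. The Euclidean unit ball is $\mathbb B$, and $\|a\|_R^2=a^\top Ra$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are absolute and fixed.

We use two published facts. The first follows from Borell's lemma [3, Section 2.4], and the second is Klartag's Poincaré inequality [10].

**Lemma 2.1.** *Let $z\in\mathbb R^N$ have a log-concave density, mean $\bar z$ and covariance $\Sigma$.*

1. *There is $c_1\in(0,1]$ such that, for all $a$ and all $k\ge1$,*
$$\mathbb E|a^\top(z-\bar z)|\ge c_1\|a\|_\Sigma,\qquad\|a^\top(z-\bar z)\|_{L^k}\le Ck\|a\|_\Sigma.$$
2. *Every Lipschitz function $h$ satisfies $\operatorname{Var}h(z)\le C\log(2N)\,\|\Sigma\|\,\mathbb E\|\nabla h(z)\|^2$.*

### 2.3 A Potential Function

For a strongly convex $v:\mathbb R^N\to\mathbb R$ and a matrix $R\succ0$, define

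$$v_R(z)=\min_y\big\{v(y)+\tfrac12\|y-z\|_R^2\big\},\qquad J(v,R)=\log\Big(\sqrt{\tfrac{\det R}{(2\pi)^N}}\int e^{-v_R(z)}\,dz\Big).$$

Let $z$ have density proportional to $e^{-v_R}$, and let $y=y(z)$ be the minimizer above. The *statistics* of $(v,R)$ are

$$\xi=R^{1/2}(z-y),\qquad\bar y=\mathbb Ey,\qquad\Sigma=\operatorname{Cov}z,\qquad B=I-\mathbb E\xi\xi^\top,$$

$$Z=\big\{\tfrac12\mathbb E[h(z)(y-\bar y)]:h\text{ measurable},\ |h|\le1\big\}.$$

The set $Z$ is compact, convex and symmetric, with support function $h_Z(u)=\frac12\mathbb E|u^\top(y-\bar y)|$.

The substitution $z\mapsto R^{1/2}z$ reduces $R$ to $I$ and preserves $J$ and $B$. Since $v_R$ is strongly convex with Lipschitz gradient, the density has Gaussian tails. This justifies the differentiations and integrations by parts below.

**Lemma 2.2.** *The following hold.*

1. *$J(v,R)\ge-v(y_0)$ for every $y_0$, and $J(v,R)\ge\log\big(1+\sqrt{2\|R\|/\pi}\big)-\max_{\mathbb B}v$.*
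2. *For a vector $a$ and a symmetric matrix $Y$, at $s=0$,*
$$\tfrac{d}{ds}J(v+s\langle a,\cdot\rangle,R)=-a^\top\bar y,\qquad\tfrac d{ds}J(v,R^{1/2}e^{sY}R^{1/2})=\tfrac12\operatorname{tr}(YB).$$
3. *If $\varphi$ is convex and Lipschitz and $p\in Z$, then $\mathbb E\varphi(y)\ge\frac12\varphi(\bar y+p)+\frac12\varphi(\bar y-p)$.*

*Suppose further that $R=I$, and let $u$ be a unit vector.*

4. *$\mathbb Ez=\bar y$, $\ 0\preceq B\preceq I$, $\ \mathbb E[(y-\bar y)\xi^\top]=B$, and $\Sigma=\operatorname{Cov}y+I+B$. For $L\ge0$,*
$$\mathbb P(|u^\top\xi|>L)\le2e^{-L^2/2},\qquad\mathbb E(|u^\top\xi|-L)_+^2\le4e^{-L^2/2}.\tag{2.2}$$
5. *$Z\subseteq\frac12\Sigma^{1/2}\mathbb B$ and $c_1\Sigma^{1/2}\mathbb B\subseteq2Z+\mathbb B$.*
6. *$\operatorname{Var}(u^\top y)\le C\log(2N)\,\|\Sigma\|\,u^\top Bu$.*

*Proof.* 1) For the first bound, use $v_R(z)\le v(y_0)+\frac12\|y_0-z\|_R^2$ and integrate. For the second, restrict $y$ to the segment $[-u,u]$, where $u$ is a top unit eigenvector of $R$, and integrate.

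2) Differentiate the minimum defining $v_R$ at its unique minimizer, and then differentiate under the integral. For the second formula this gives $\frac12\operatorname{tr}Y-\frac12\mathbb E\xi^\top Y\xi$.

3) Let $h$ represent $p$, and put $h_0=(h-\mathbb Eh)/2$. The weights $1\pm h_0$ are nonnegative and have mean one. Under these weights $y$ has means $\bar y\pm p$. Apply Jensen's inequality under each weight and average.

4) Now $\xi=\nabla v_I(z)$ is $1$-Lipschitz, so $v_I(z-a)\le v_I(z)-a^\top\xi+\frac12\|a\|^2$. Exponentiating and integrating gives

$$\mathbb Ee^{a^\top\xi}\le e^{\|a\|^2/2}.$$

Hence $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top\preceq I$, and the tail bound holds. The second bound in (2.2) follows from $\int_0^\infty4s\,e^{-(L+s)^2/2}ds\le4e^{-L^2/2}$. Integration by parts gives $\mathbb E[(z-\bar y)\xi^\top]=I$. The two remaining identities follow from $z=y+\xi$.

5) By part 4, $2h_Z(u)\le\|u\|_\Sigma$. By Lemma 2.1,
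$$c_1\|u\|_\Sigma\le\mathbb E|u^\top(z-\bar y)|\le2h_Z(u)+1.$$
These are the two inclusions, written with support functions.

6) Almost everywhere, the Jacobian $Dy=I-\nabla^2v_I$ is symmetric and lies between $0$ and $I$. Integration by parts gives $\mathbb E\nabla^2v_I=\mathbb E\xi\xi^\top$, so $\mathbb E\,Dy=B$. Therefore $\mathbb E\|Dy\,u\|^2\le u^\top Bu$. Apply Lemma 2.1(2) to $u^\top y(z)$. □

The next lemma describes a simultaneous change of $v$ and $R$.

**Lemma 2.3.** *There is $C_1\ge1$ with the following property. Let $\varphi$ be the maximum of two affine functions with slopes $a^\pm$, and let $S=\max_\pm\|a^\pm\|_\Sigma$. If $\eta\ge0$, $\eta S\le1/C_1$ and $0\le\delta\le\frac12$, then*

$$J(v+\eta\varphi,(1+\delta)R)\le J(v,R)-\eta\,\mathbb E\varphi(y)+C_1\eta^2S^2+\tfrac\delta2\operatorname{tr}B+5\delta^2N^2.$$

*Proof.* Take $R=I$. Since $\Sigma\succeq I$, the function $\varphi$ is $S$-Lipschitz. For any $y'$, put $r=\|y'-y\|$. Then

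$$v(y')+\tfrac12\|y'-z\|^2\ge v_I(z)+\tfrac12r^2,\qquad\varphi(y')\ge\varphi(y)-Sr,\qquad\tfrac12\|y'-z\|^2\ge\tfrac12\|\xi\|^2-\|\xi\|r.$$

Add these with weights $1,\eta,\delta$ and minimize over $r$. With $U=(\frac\delta2-\delta^2)\|\xi\|^2\ge0$, we get

$$(v+\eta\varphi)_{(1+\delta)I}(z)\ge v_I(z)+\eta\varphi(y)-\eta^2S^2+U.$$

By the Cauchy–Schwarz inequality, the increase of $J$ is at most

$$\tfrac{N\delta}2+\eta^2S^2+\tfrac12\log\mathbb Ee^{-2\eta\varphi(y)}+\tfrac12\log\mathbb Ee^{-2U}.\tag{2.3}$$

Let $X=\varphi(y)-\mathbb E\varphi(y)$. We have $|\varphi(y)-\varphi(\bar y)|\le\sum_\pm|(a^\pm)^\top(z-\bar y-\xi)|$. Hence Lemma 2.1 and (2.2) give $\|X\|_{L^k}\le CkS$ for all $k\ge1$. Expanding the exponential shows that $\mathbb Ee^{-2\eta X}\le1+C\eta^2S^2$ when $\eta S$ is below an absolute constant.

Next, (2.2) gives $\mathbb E(u^\top\xi)^4\le16$ for unit $u$, so $\mathbb E\|\xi\|^4\le16N^2$. Since $U\ge0$,

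$$\tfrac12\log\mathbb Ee^{-2U}\le-\mathbb EU+\mathbb EU^2\le-\tfrac\delta2(N-\operatorname{tr}B)+\delta^2N+4\delta^2N^2.$$

Substitute both estimates into (2.3). □

## 3 The New Parallel Method for Solving (1.1)

Each block keeps two convex functions: $v_i$, of its variable $x_i$, and $v_i'$, of its price $g_i=A_i^\top\lambda$. Primes will always mark objects on the price side.

Let $K=4/c_1^2$. The constants $\kappa_0\le\frac18$ and $c_0\le\frac12$ are fixed in Lemma 3.3 and Theorem 4.1, in this order. Given $d>0$, set

$$\gamma=\frac{\kappa_0^2}{2C_1\chi^3},\qquad\delta=\frac{c_0}{\nu\chi^2},\qquad\alpha=\frac{2\gamma}d,\qquad\tau_0=\frac{\alpha\gamma}n.\tag{3.1}$$

Fix $x^f$ with $Ax^f=b$. Start from $\tau=\tau_0$, $M_i=P_i$, and

$$v_i(x_i)=\tfrac\alpha2\|x_i-x_i^0\|_{P_i}^2,\qquad v_i'(g_i)=\tfrac\alpha2\|g_i-A_i^\top\lambda^0\|_{P_i^{-1}}^2.$$

The potential is

$$\Phi=\sum_{i=1}^m\big[J(v_i,\tau M_i)+J(v_i',\tau M_i^{-1})\big].$$

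**Algorithm 1: one iteration**

**Step 1. Center.** Add $a_i^\top(x_i-x_i^f)$ to $v_i$, add $(a_i')^\top g_i$ to $v_i'$, and reset the matrices $M_i$. Here $a\in\operatorname{range}A^\top$, $a'\in\ker A$ and $M_i\succ0$ are chosen to minimize the resulting $\Phi$.

Denote the statistics $(\bar y,\Sigma,B,Z)$ of $(v_i,\tau M_i)$ by $(\bar x_i,\Sigma_i,B_i,Z_i)$, and those of $(v_i',\tau M_i^{-1})$ by $(\bar g_i,\Sigma_i',B_i',Z_i')$.

**Step 2. Choose penalties and displacements.** Put

$$\sigma_i=\|\Sigma_i^{1/2}(\Sigma_i')^{1/2}\|,\qquad E_i=\sigma_i\Sigma_i^{-1}.$$

Let $\kappa=\kappa_0$ if $\tau\max_i\sigma_i\le K$, and $\kappa=\kappa_0\chi^{-3/2}$ otherwise. Choose $(p_i,p_i')$ attaining

$$q_i=\max_{p\in Z_i,\ p'\in Z_i'}\Big\{p^\top p'-\kappa\big(\|p\|_{E_i}^2+\|p'\|_{E_i^{-1}}^2\big)\Big\}\ge0.$$

**Step 3. Solve the subproblems (in parallel).** For each $i$ and both signs, compute

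$$x_i^\pm=\operatorname{argmin}\big\{\theta_i(x_i)-(\bar g_i\pm p_i')^\top x_i+\tfrac12\|x_i-(\bar x_i\pm p_i)\|_{E_i}^2\ \big|\ x_i\in\mathcal X_i\big\}.$$

Put

$$e_i^\pm=x_i^\pm-(\bar x_i\pm p_i),\qquad g_i^\pm=\bar g_i\pm p_i'-E_ie_i^\pm,\qquad D_i=\tfrac12\sum_\pm\|e_i^\pm\|_{E_i}^2.$$

**Step 4. Update.** Let $\Lambda=\max_i\max\{\sigma_i,D_i\}$ and $\eta=\kappa/(2C_1\Lambda)$. Add $\eta\varphi_i$ to $v_i$ and $\eta\varphi_i'$ to $v_i'$, where

$$\varphi_i(x_i)=\max_\pm\big\{\theta_i(x_i^\pm)+(g_i^\pm)^\top(x_i-x_i^\pm)\big\}-\bar g_i^\top x_i,$$

$$\varphi_i'(g_i)=\max_\pm\big\{g_i^\top x_i^\pm-\theta_i(x_i^\pm)\big\}-\bar x_i^\top(g_i-\bar g_i).$$

If $\tau\Lambda\le K$, call the iteration *regular* and multiply $\tau$ by $1+\delta$. Otherwise keep $\tau$.

**Output after $t$ iterations.** Let $T$ be the sum of the steps $\eta$, and let $\rho=\alpha/T$. Taking maxima over all pairs $(x_i^\pm,g_i^\pm)$ found so far, define

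$$\underline\theta(x)=\sum_i\max\big\{\theta_i(x_i^\pm)+(g_i^\pm)^\top(x_i-x_i^\pm)\big\},\qquad\underline\theta'(g)=\sum_i\max\big\{g_i^\top x_i^\pm-\theta_i(x_i^\pm)\big\}.$$

Solve the two convex quadratic programs

$$\max_\lambda\Big\{b^\top\lambda-\underline\theta'(A^\top\lambda)-\tfrac\rho2\|\lambda-\lambda^0\|_{H^{-1}}^2\Big\},\tag{3.2}$$

$$\min_x\Big\{\underline\theta(x)+\tfrac\rho2\|x-x^0\|_P^2\ \Big|\ Ax=b\Big\}.\tag{3.3}$$

Let $\lambda^\sharp$ solve (3.2). Its optimality condition supplies $\hat x\in\partial\underline\theta'(A^\top\lambda^\sharp)$ with

$$A\hat x-b=-\rho H^{-1}(\lambda^\sharp-\lambda^0).\tag{3.4}$$

Let $\hat\lambda$ be a multiplier of (3.3) for the Lagrangian term $-\lambda^\top(Ax-b)$. Return $\hat w_t=(\hat x,\hat\lambda)$.

**Remark 3.1.** An iteration takes two rounds, and only Step 3 accesses $\theta_i$ and $\mathcal X_i$. If $A_i$ has full column rank, then $E_i=A_i^\top H_iA_i$ for some $H_i\succ0$, and each price has the form $A_i^\top\lambda_i$. Step 3 is then subproblem (3.5) of [15] with a penalty matrix and multiplier specific to the block. Each $\hat x_i$ is a convex combination of points returned by block $i$, so $\hat w_t\in\mathcal W$.

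The functions $v_i,v_i'$ remain finite and strongly convex throughout. We first check that Step 1 is well defined.

**Lemma 3.2.** *The minimum in Step 1 is attained. At any minimizer,*

$$A\bar x=b,\qquad\bar g\in\operatorname{range}A^\top,\qquad B_i=B_i'\quad(i=1,\dots,m).$$

*Proof.* Apply the first bound of Lemma 2.2(1) at $x=x^f-a/\|a\|$ and $g=-a'/\|a'\|$, reading $0/0$ as $0$. It shows that the new $\Phi$ is at least $\|a\|+\|a'\|$ minus a number independent of $a,a',M_i$. Thus $a,a'$ are bounded on sublevel sets. The second bound then shows that $\|M_i\|$ and $\|M_i^{-1}\|$ are bounded there as well. Continuity gives a minimizer.

By Lemma 2.2(2), stationarity in $a$ and $a'$ gives $\bar x-x^f\perp\operatorname{range}A^\top$ and $\bar g\perp\ker A$. Finally, vary $M_i$ along $M_i^{1/2}e^{sY}M_i^{1/2}$. The derivative of $\Phi$ is $\frac12\operatorname{tr}(Y(B_i-B_i'))$, and it vanishes for every symmetric $Y$. □

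The definition of $\sigma_i$ and the first inclusion of Lemma 2.2(5), which is invariant under linear substitutions, give

$$\Sigma_i=\sigma_iE_i^{-1},\qquad\Sigma_i'\preceq\sigma_iE_i,\qquad\|p\|_{E_i}^2+\|p'\|_{E_i^{-1}}^2\le\tfrac12\sigma_i\quad(p\in Z_i,\ p'\in Z_i').\tag{3.5}$$

The identity $B_i=B_i'$ forces the primal and price measures to spread in matching directions. The next lemma makes this quantitative.

**Lemma 3.3.** *There are $\kappa_0\in(0,\frac18]$ and $c_2>0$ such that, with $\beta_i=\|B_i\|$:*

1. *if $\tau\sigma_i\le K$ and $\beta_i\ge1/n$, then $\tau q_i\ge c_2\beta_i^2/\chi$;*
2. *if $\tau\sigma_i>K$, then $q_i\ge\kappa\sigma_i$.*

*Proof.* Drop the index $i$. The substitutions $x\mapsto(\tau M)^{1/2}x$ and $g\mapsto(\tau M^{-1})^{1/2}g$ multiply $\sigma$ and $q$ by $\tau$ and preserve $B=B'$. We may therefore assume $\tau=1$ and $M=I$. Let $s^2=\max\{\|\Sigma\|,\|\Sigma'\|\}$. Since $\Sigma,\Sigma'\succeq I$,

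$$1\le s\le\sigma\le s^2.$$

1) Here $s\le K$ and $K^{-1}I\preceq E\preceq KI$. Let $u$ be a top unit eigenvector of $B$, and put $L^2=4\log(8Kn)$. Let $h$ be $u^\top\xi/L$ truncated to $[-1,1]$, and let $p\in Z$ be the corresponding point. By Lemma 2.2(4) and the Cauchy–Schwarz inequality,

$$\|2Lp-\beta u\|\le\|\operatorname{Cov}y\|^{1/2}\cdot2e^{-L^2/4}\le\frac1{4n}\le\frac\beta4.$$

Because $B'=B$, the same construction gives $p'\in Z'$ with $\|2Lp'-\beta u\|\le\beta/4$. Hence

$$p^\top p'\ge\frac{\beta^2}{10L^2},\qquad\|p\|_E^2+\|p'\|_{E^{-1}}^2\le\frac{K\beta^2}{L^2}.$$

If $\kappa_0\le1/(20K)$, then $q\ge\beta^2/(20L^2)$. This proves the claim, since $L^2\le C\chi$.

2) Let $\Pi=\max\{p^\top p':p\in Z,\ p'\in Z'\}$. By Lemma 2.2(5), both $Z$ and $Z'$ lie in $\frac s2\mathbb B$, and

$$c_1^2\sigma=\max_{u,u'\in\mathbb B}(c_1\Sigma^{1/2}u)^\top(c_1(\Sigma')^{1/2}u')\le4\Pi+2s+1\le4\Pi+3s.\tag{3.6}$$

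We now bound $\Pi$ below in terms of $s$. By symmetry, assume $s^2=\|\Sigma\|$. Since $s^2\ge\sigma>K$, we have $c_1s>2$. Lemma 2.2(5) then gives $p\in Z$ with

$$\|p\|\ge(c_1s-1)/2\ge c_1s/4.$$

For $u=p/\|p\|$, it follows that $\operatorname{Var}(u^\top y)\ge4h_Z(u)^2\ge c_1^2s^2/4$. By Lemma 2.2(6),

$$\zeta:=u^\top Bu\ge c/\chi.$$

Suppose that $h_{Z'}(u)\le1$. Then $\|u\|_{\Sigma'}\le3/c_1$. Using $B'=B$ and (2.2), for every $L>0$ we get

$$\zeta=\mathbb E\big[u^\top(y'-\bar y')\,u^\top\xi'\big]\le2L\,h_{Z'}(u)+\frac6{c_1}e^{-L^2/4}.$$

Take $L^2=4\log(12/(c_1\zeta))$, which is at most $C\chi$. Then $h_{Z'}(u)\ge\zeta/(4L)\ge c\chi^{-3/2}$. The last lower bound also holds when $h_{Z'}(u)>1$, after decreasing $c$ if necessary.

Thus $\Pi\ge\|p\|\,h_{Z'}(u)\ge cs\chi^{-3/2}$. Together with (3.6), this gives $\Pi\ge c_3\sigma\chi^{-3/2}$ for an absolute $c_3>0$.

In the present case $\kappa=\kappa_0\chi^{-3/2}$. If $\kappa_0\le c_3/2$, then (3.5) yields $q\ge\Pi-\kappa\sigma/2\ge\kappa\sigma$. Take $\kappa_0=\min\{1/8,\ 1/(20K),\ c_3/2\}$. □

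## 4 Convergence Analysis

Let $\Phi_t$ be the potential after $t$ iterations. A Gaussian integral gives

$$\Phi_0=n\log(1+\tau_0/\alpha)\le\gamma.\tag{4.1}$$

**Theorem 4.1.** *For a sufficiently small absolute constant $c_0$, a regular iteration increases $\Phi$ by at most $\gamma$. Every other iteration decreases $\Phi$ by at least $\gamma$.*

*Proof.* Step 1 does not increase $\Phi$, so it remains to estimate Step 4.

Evaluate $\varphi_i$ and $\varphi_i'$ at $x_i=\bar x_i\pm p_i$ and $g_i=\bar g_i\pm p_i'$, keeping in each maximum the term of the same sign. The values of $\theta_i$ cancel, and

$$\varphi_i(x_i)+\varphi_i'(g_i)\ge(x_i-\bar x_i)^\top(g_i-\bar g_i)-(x_i-x_i^\pm)^\top(g_i-g_i^\pm)=p_i^\top p_i'+\|e_i^\pm\|_{E_i}^2.$$

By Lemma 2.2(3),

$$\mathbb E\varphi_i(y_i)+\mathbb E\varphi_i'(y_i')\ge p_i^\top p_i'+D_i.\tag{4.2}$$

The slopes of $\varphi_i$ are $\pm p_i'-E_ie_i^\pm$, and those of $\varphi_i'$ are $\pm p_i+e_i^\pm$. Let $S_i,S_i'$ be the corresponding quantities in Lemma 2.3, and put $\omega_i=\|p_i\|_{E_i}^2+\|p_i'\|_{E_i^{-1}}^2$. From (3.5),

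$$S_i^2+(S_i')^2\le2\sigma_i(\omega_i+4D_i)\le9\Lambda^2.$$

Since $\eta=\kappa/(2C_1\Lambda)$ and $\kappa\le\frac18$, Lemma 2.3 applies. Moreover,

$$C_1\eta^2\big(S_i^2+(S_i')^2\big)\le\eta\big(\kappa\omega_i+\tfrac12D_i\big).$$

Let $\delta_*=\delta$ in a regular iteration and $\delta_*=0$ otherwise. Combining the last inequality with (4.2) and $\operatorname{tr}B_i=\operatorname{tr}B_i'\le n_i\beta_i$, we obtain

$$\Phi_{t+1}-\Phi_t\le-\eta\sum_i\big(q_i+\tfrac12D_i\big)+\delta_*\sum_in_i\beta_i+10\delta_*^2\nu^2.\tag{4.3}$$

Suppose first that the iteration is not regular. If $\Lambda=D_i$ for some $i$, the decrease is at least $\kappa/(4C_1)$. Otherwise $\Lambda=\sigma_i>K/\tau$ for some $i$, and Lemma 3.3(2) gives a decrease of at least $\kappa^2/(2C_1)$. Both numbers are at least $\gamma$.

In a regular iteration $\kappa=\kappa_0$, and

$$\eta\ge\frac{\kappa_0\tau}{2C_1K}.\tag{4.4}$$

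For a block with $\beta_i\ge1/n$, Lemma 3.3(1) therefore gives

$$\delta n_i\beta_i-\eta q_i\le\delta n_i\beta_i-c\beta_i^2/\chi\le C\chi\delta^2n_i^2.$$

The other blocks contribute at most $\delta$ in total to $\delta\sum_in_i\beta_i$. Using (4.3) and $\chi\le2\nu$,

$$\Phi_{t+1}-\Phi_t\le\delta+C\chi\delta^2\nu^2\le\frac{2c_0+Cc_0^2}{\chi^3}.$$

This is at most $\gamma$ when $c_0$ is small enough. □

The potential controls the gap through the following inequality.

**Theorem 4.2.** *For every $t\ge1$ and every $w\in\mathcal W$,*

$$T\operatorname{gap}(\hat w_t;w)\le\tfrac\alpha2\|w-w^0\|_G^2+\Phi_t.\tag{4.5}$$

*Proof.* First take any $x$ with $Ax=b$ and any $\lambda$, and put $g=A^\top\lambda$. The terms added in Step 1 sum to zero at $(x,g)$. By Lemma 3.2, $(x-\bar x)^\top(g-\bar g)=0$ in every iteration. Hence

$$\bar g^\top x+\bar x^\top(g-\bar g)=x^\top g=b^\top\lambda,$$

and so

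$$\sum_i\big[\varphi_i(x_i)+\varphi_i'(g_i)\big]\le\underline\theta(x)+\underline\theta'(g)-b^\top\lambda.$$

Sum over the iterations with weights $\eta$. By Lemma 2.2(1) and (2.1),

$$-\Phi_t\le\sum_i\big[v_i(x_i)+v_i'(g_i)\big]\le\tfrac\alpha2\|(x,\lambda)-w^0\|_G^2+T\big[\underline\theta(x)+\underline\theta'(A^\top\lambda)-b^\top\lambda\big].$$

If $V_1$ and $V_2$ are the optimal values of (3.2) and (3.3), this says that

$$V_1\le V_2+\Phi_t/T.\tag{4.6}$$

Now let $w=(x,\lambda)\in\mathcal W$ be arbitrary. Each $\hat x_i$ is a convex combination of points that are active in $\underline\theta'$ at $A^\top\lambda^\sharp$. Convexity of $\theta$ gives $\underline\theta'(A^\top\lambda^\sharp)\le\hat x^\top A^\top\lambda^\sharp-\theta(\hat x)$. Therefore

$$\begin{aligned}V_1&\ge\theta(\hat x)-(\lambda^\sharp)^\top(A\hat x-b)-\tfrac\rho2\|\lambda^\sharp-\lambda^0\|_{H^{-1}}^2\\&\ge\theta(\hat x)-\lambda^\top(A\hat x-b)-\tfrac\rho2\|\lambda-\lambda^0\|_{H^{-1}}^2.\end{aligned}$$

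The second inequality holds because, by (3.4), $\lambda^\sharp$ maximizes this concave quadratic in $\lambda$.

The optimality conditions in Step 3 show that $\underline\theta\le\theta$ on $\prod_i\mathcal X_i$. Since $\hat\lambda$ is a multiplier of (3.3),

$$V_2\le\theta(x)-\hat\lambda^\top(Ax-b)+\tfrac\rho2\|x-x^0\|_P^2.$$

Insert these two bounds into (4.6) and multiply by $T$. □

## 5 Convergence Rate

### 5.1 The Geometric Rate for the Gap

**Theorem 5.1.** *Assume that (1.1) is feasible and that (2.1) holds. Run Algorithm 1 with a parameter $d>0$, and let $\mathcal D=\{w\in\mathcal W:\|w-w^0\|_G^2\le d\}$. Then, for every $t\ge2$ and every $w\in\mathcal D$,*

$$\operatorname{gap}(\hat w_t;w)\le Cn^2d\,\exp\Big(-\frac{c\,t}{\nu\log^2(2n)}\Big),\tag{5.1}$$

*where $c,C>0$ are absolute constants.*

*Proof.* Let $r$ be the number of regular iterations among the first $t$. By (4.1) and Theorem 4.1, $\Phi_t\le\gamma(1+2r-t)$. Since $\alpha d/2=\gamma$, Theorem 4.2 gives

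$$T\operatorname{gap}(\hat w_t;w)\le\gamma(2+2r-t).$$

If the right side is nonpositive, (5.1) holds. Otherwise $r>t/2-1$, so $r\ge1$ and $2+2r-t\le3r$. By (4.4) and the arithmetic-geometric mean inequality,

$$T\ge\frac{\kappa_0\tau_0}{2C_1K}\sum_{j=0}^{r-1}(1+\delta)^j\ge\frac{\kappa_0\tau_0}{2C_1K}\,r\,(1+\delta)^{(r-1)/2}.$$

Finally, $\gamma/\tau_0=nd/(2\gamma)$, and $(r-1)/2>t/4-1$. Hence

$$\operatorname{gap}(\hat w_t;w)\le Cn\chi^3d\,(1+\delta)^{1-t/4}\le Cn\chi^3d\,e^{-\delta t/8}.$$

Use $\chi^3\le Cn$ and (3.1). □

**Remark 5.2.** With $G=G_r$, inequality (5.1) uses the same gap and the same radius as the bound $d/(2(t+1))$ in [15, Theorem 5.2]. The latter is smaller for small $t$. Both bounds can be had together by running Algorithm 1a of [15] alongside, at one extra round per iteration, and reporting the output with the smaller guarantee.

### 5.2 Convergence to a Solution and the Rate for the KKT Residual

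We now remove the parameter $d$ by Tikhonov regularization. For $\mu\in(0,1]$, consider

$$\begin{aligned}\min\ &\ \theta(x)+\tfrac\mu2\|x-x^0\|_P^2+\tfrac\mu2\|s\|^2+\mu(\lambda^0)^\top H^{-1/2}s\\\text{s.t.}\ &\ Ax+\mu H^{-1/2}s=b,\qquad x_i\in\mathcal X_i,\quad s\in\mathbb R^l.\end{aligned}\tag{5.4}$$

Treat each coordinate of $s$ as a block of dimension one, with reference matrix $1$. Condition (2.1) then holds with $H/2$ in place of $H$. The subproblems for $x_i$ still have the form (1.2), and those for $s$ are explicit.

**Algorithm 2.** In stage $j=0,1,\dots$, set $\mu=\mu_j=(2n)^{-2^j}$ and do the following.

1. Apply Algorithm 1 to (5.4), starting from $(x^0,0,\lambda^0)$ with $d=1/\mu$. Stop at the first $t\ge2$ for which the right side of (5.1), for this problem, is at most $\mu^3/2$. Let $(\hat x,\hat s)$ be the primal output, and put $\tilde\lambda=\lambda^0+H^{1/2}\hat s$.
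2. In one further round, compute
$$x^+=\operatorname{argmin}\big\{f(x)-\tilde\lambda^\top Ax+\tfrac12\|x-\hat x\|_P^2\big\}.$$
Return $w^{(j)}=(x^+,\tilde\lambda)$.

**Theorem 5.3.** *Assume that (2.1) holds, $\mathcal W^*\ne\emptyset$ and $l\le n$. Let $\Delta$ be the $G$-distance from $w^0$ to $\mathcal W^*$. Then $w^{(j)}$ converges to the $G$-projection of $w^0$ onto $\mathcal W^*$. After $t\ge C\nu\log^2(2n)\log(2n(1+\Delta))$ rounds in total, the latest output satisfies*

$$\operatorname{Res}(w^{(j)})\le(5+3\Delta)\exp\Big(-\frac{c\,t}{\nu\log^2(2n)}\Big).$$

*Proof.* Let $w_\mu=(x_\mu,\lambda_\mu)$ solve $0\in\mathcal F(w)+\mu G(w-w^0)$. Maximal monotonicity gives existence and uniqueness of $w_\mu$, the bound $\|w_\mu-w^0\|_G\le\Delta$, and convergence of $w_\mu$ to the stated projection as $\mu\downarrow0$ [2, Chapter 23].

Put $s_\mu=H^{-1/2}(\lambda_\mu-\lambda^0)$. The optimality conditions show that $(x_\mu,s_\mu,\lambda_\mu)$ is a saddle point of (5.4). Its squared distance from the starting point, in the reference metric of (5.4), is at most $3\Delta^2$.

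Suppose that $1/\mu\ge3\Delta^2$. Apply Theorem 5.1 with this saddle point as $w$. Strong convexity of the objective of (5.4) gives

$$\tfrac\mu2\big(\|\hat x-x_\mu\|_P^2+\|\hat s-s_\mu\|^2\big)\le\tfrac12\mu^3,$$

that is, $\|(\hat x,\tilde\lambda)-w_\mu\|_G\le\mu$.

The proximal map of $f$ in the $P$-norm is nonexpansive. It sends $\hat x+P^{-1}A^\top\tilde\lambda$ to $x^+$, and it sends $x_\mu+P^{-1}A^\top\lambda_\mu-\mu(x_\mu-x^0)$ to $x_\mu$. By (2.1),

$$\|x^+-x_\mu\|_P\le\mu(2+\Delta).$$

This proves convergence of $w^{(j)}$. Moreover, $(P(\hat x-x^+),Ax^+-b)\in\mathcal F(w^{(j)})$, and

$$\|\hat x-x^+\|_P\le\mu(3+\Delta),\qquad\|Ax^+-b\|_H\le\mu(2+2\Delta).$$

Thus $\operatorname{Res}(w^{(j)})\le\mu_j(5+3\Delta)$.

Since $l\le n\le\nu^2$, passing to (5.4) at most doubles $n$ and $\nu^2$. Stage $j$ therefore takes at most $C\nu\chi^2\log(1/\mu_j)$ rounds. As $\log(1/\mu_j)$ doubles at each stage, a bound of the same form holds for stages $0,\dots,j+1$ together.

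Consequently, if $j$ is the last stage completed within $t$ rounds, then $\mu_j\le\exp(-ct/(\nu\chi^2))$. The assumed lower bound on $t$ ensures that some stage is complete and that $1/\mu_j\ge3\Delta^2$. □

### 5.3 A Lower Bound for Two Blocks

The linear dependence on the block dimension is necessary up to logarithms, even when arbitrary matrices $E$ are allowed. The proof adapts the alternating chain of Woodworth and Srebro [20].

**Proposition 5.4.** *Let $t\ge1$, $m=2$, $\mathcal X_i=\mathbb R^{3t+3}$, $A_1=-A_2=I$, $b=0$, $H=I$, $P_i=2I$, $w^0=0$ and $d=5(t+1)$. For every deterministic method that uses $t$ rounds of (1.2), there are convex $\theta_1,\theta_2$ for which its output satisfies*

$$\sup_{w\in\mathcal D}\operatorname{gap}(\hat w;w)\ge\frac d{5(t+1)}.$$

*Proof.* For orthonormal vectors $u_1,\dots,u_{t+1}$, let

$$\psi_0(x)=|1-u_1^\top x|,\qquad\psi_j(x)=|(u_j-u_{j+1})^\top x|\quad(1\le j\le t).$$

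Let $\theta_1$ be the sum of the even terms and $\theta_2$ the sum of the odd terms. We choose the vectors as the method runs. In round $k$:

1. Answer the block that owns $\psi_k$, using only its terms of index at most $k-2$.
2. Choose $u_k$ orthogonal to all earlier $u_j$ and all minimizers returned so far.
3. Answer the other block, using only its terms of index at most $k-1$.

Finally, choose $u_{t+1}$ orthogonal to all earlier $u_j$, all returned minimizers, and $\hat x_1,\hat x_2$. This imposes at most $3t+2$ linear conditions, so it is possible. Every omitted term is nonnegative and vanishes at the returned minimizer. Hence all answers are correct for the full functions.

Take $x_1=x_2=\sum_ju_j$ and $\lambda=-\sum_j\operatorname{sign}(u_j^\top(\hat x_1-\hat x_2))\,u_j$. Then $w\in\mathcal D$, $\theta(x)=0$, and

$$\operatorname{gap}(\hat w;w)=\theta_1(\hat x_1)+\theta_2(\hat x_2)+\sum_j|u_j^\top(\hat x_1-\hat x_2)|\ge1.$$

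The last step is the triangle inequality along the chain $1,\ u_1^\top\hat x_1,\ u_1^\top\hat x_2,\ u_2^\top\hat x_2,\ u_2^\top\hat x_1,\dots$, which ends at $0$. □

In this example $n=6t+6$. A guarantee of the form $Cn^2d\,e^{-t/\nu'}$ therefore requires $\nu'\ge cn/\log n$. For two equal blocks, the exponent in (5.1) is optimal up to a factor $O(\log^3n)$.

## 6 Conclusions

With a separate, varying penalty matrix for each block, the $O(1/t)$ gap bound of [15] can be replaced by a geometric one for every feasible problem (1.1). Up to logarithms, the number of rounds per digit of accuracy is the Euclidean norm of the vector of block dimensions. When a saddle point exists and $l\le n$, the same rate holds for the KKT residual of a convergent sequence.

We have not shown that the dependence on $m$ is optimal, and we have not analyzed inexact versions of Steps 1 and 2. It is also open whether $\nu$ can be replaced by $(l\max_in_i)^{1/2}$, which would include the dual cutting-plane bound when the $A_i$ have full column rank.
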